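\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dee}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title[A Cerami condition for $W^{1,\infty}$ shape optimisation]{A Cerami condition for $W^{1,\infty}$ shape optimisation with sign-changing data in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study steepest descent in the $W^{1,\infty}$ topology for shape functionals constrained by the three-dimensional Poisson--Dirichlet problem, with bounded data of arbitrary sign. Such problems include tracking problems and need not have a solution, because domains may homogenise and leave a measure $\mu$ in the state equation. We determine where this can happen along the descent, without assuming any bound on the deformations. After discarding iterations which make up a vanishing fraction of the total step length, every limit $(u,p)$ of the states and adjoint states has the following properties: the set $\{up\neq0\}$ is open, $\mu$ vanishes on it, and the usual volume form of the shape derivative is zero. A method which only deforms the domain thus enforces the complementarity condition of the relaxed problem. The proof rests on a compactness theorem for domains with $(1+\log K)\|\J'\|\to0$, where $K$ is the bi-Lipschitz distortion. Examples show that boundedness of this product is not sufficient, and that sequences for which it tends to zero can homogenise on $\{up=0\}$.
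\end{abstract}

\maketitle

\section{Introduction}
This article is concerned with the long time behaviour of a descent method for
\begin{equation}\label{model}
\min_{\Omega\in\mathcal S}\ \J(\Omega):=\int_\Omega j(x,u)\dee x,\qquad -\Delta u=F\ \text{in }\Omega,\quad u\in H^1_0(\Omega).
\end{equation}
Deckelnick, Herbert and Hinze \cite{DHH22} proposed to replace $\Omega$ by $({\rm id}+tV)(\Omega)$, where $V$ minimises $\J'(\Omega)(V)$ in the unit ball of $W^{1,\infty}$. They carried this out for star-shaped domains and the tracking integrand $j=\frac12(u-z)^2$, and later for general deformations of a reference domain \cite{DHH25,DHH26}. We consider the latter version, in three dimensions and without a volume constraint. The attraction of the method is that it changes a shape on all length scales at once. For the same reason it is unclear what kind of object the iterates approach.

The main obstacle is homogenisation. A domain can grow thin wires without changing its topology. If these have spacing $\varepsilon$ and radius about $e^{-1/\varepsilon^2}$, the limit of the states solves $-\Delta u+\mu u=F$ with a non-zero \emph{strange term} $\mu$ \cite{CM97}. A Lipschitz perturbation changes the radii only by a bounded factor, and hence changes $\mu$ only by $O(\varepsilon^2)$. The information $\|\J'(\Omega^k)\|\to0$ therefore does not say that $\mu$ is in any sense optimal. Nor can one simply hope to rule out $\mu$, since for tracking problems the infimum may be attained only by such a relaxed shape \cite{BD91}. What distinguishes a relaxed minimiser is the complementarity condition of Buttazzo and Dal Maso,
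\begin{equation}\label{compl}
up=0\qquad\mu\text{-almost everywhere},
\end{equation}
where $p$ is the adjoint state. It is obtained by varying $\mu$ itself, a variation which is not among the search directions.

We prove that steepest descent enforces \eqref{compl} nevertheless. We assume that the hold-all domain is convex and that the data are bounded, see (A) below. No sign is imposed on $F$ or on $\partial_uj$, and no bound on the deformations. Let $K(\Omega)$ be the bi-Lipschitz distortion of $\Omega$. In Section 2 we bound a local average of the defect in \eqref{compl} in terms of
\[
(1+\log K(\Omega))\,\|\J'(\Omega)\|
\]
(Theorem \ref{thm:estimate}). In Section 3 we consider sequences along which this product tends to zero. For their limits, $\{up\ne0\}$ is an open set without strange term, and the shape derivative passes to the limit without a defect (Theorem \ref{thm:cerami}). The Armijo iterates form such a sequence once a vanishing fraction of the total step length has been discarded (Theorem \ref{thm:descent}). For the functional of \cite{DHH22} with $F\ne0$ a.e.\ it follows that the absolutely continuous part of $\mu$ lives where the target is met exactly (Corollary \ref{cor}). Section 4 shows that both the logarithmic weight and the exceptional set $\{up=0\}$ are needed in Theorem \ref{thm:cerami}.

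The closest earlier work is \cite{DHH26}. It proves $\|\J'(\Omega^k)\|\to0$ in two and three dimensions, also for semilinear equations and integrands depending on $\nabla u$. Subsequential convergence of the shapes is obtained there in the plane, where \v Sver\'ak's theorem \cite{Sve93} excludes homogenisation, and under the assumption that the deformations stay bounded in $W^{1,\infty}$. The discrete method is analysed in \cite{DHH25}. For shape flows in a metric of $\gamma$-convergence, relaxation can occur in the first time step \cite{BBS12}. Compactness and regularity of exactly stationary points of the Bernoulli functional are studied in \cite{KW25,DHN26}. Weighting the derivative by the distance from a base point goes back to Cerami \cite{Cer78}. The sources of the other ideas that we use are given where they appear.

\section{Analysis of the model problem}
Let $D\subset\R^3$ be bounded, open and convex, and let $\hat\Omega\Subset D$ be a non-empty open set with Lipschitz boundary. The admissible shapes are
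\[
\mathcal S:=\{\Phi(\hat\Omega)\,|\,\Phi\colon\R^3\to\R^3\text{ is bi-Lipschitz and }\Phi={\rm id}\text{ outside }D\}.
\]
We denote by $K=K(\Omega)\geq1$ the least common Lipschitz constant of $\Phi$ and $\Phi^{-1}$ among all such representations of $\Omega$, and set $L=L(\Omega):=1+\log K$. Throughout we assume:
\begin{itemize}
\item[(A)] $F\in L^\infty(D)$. The function $j(x,s)$ is measurable in $x$ and $C^1$ in $s$, and $j_0:=j(\cdot,0)$ is Lipschitz. For each $R$, the derivative $j_s$ is bounded and uniformly Lipschitz in $s$ on $D\times[-R,R]$.
\end{itemize}
This covers $j=\frac12(s-z)^2$ for Lipschitz $z$. The state $u$, the adjoint state $p$ and the torsion function $w$ are the solutions in $H^1_0(\Omega)$ of
\[
-\Delta u=F,\qquad-\Delta p=g:=j_s(\cdot,u),\qquad-\Delta w=1,
\]
extended by zero to $\R^3$. Constants $c,C>0$ depend only on $D,\hat\Omega,F,j$, and never on $\Omega$. We write $G\sigma(x):=\int(4\pi|x-y|)^{-1}\dee\sigma(y)$ for the Newtonian potential and $v_t(x)$ for the mean of $v$ over $B_t(x)$. Note that $|\nabla v_t|\le C\|v\|_\infty/t$. Sequences carry upper indices, and matrices are measured in the spectral norm.

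\subsection{Reformulation in terms of boundary fluxes}
Let $\Omega\in\mathcal S$ and suppose that
\begin{equation}\label{generic}
v\in H^1_0(\Omega),\qquad-\Delta v=h\ \text{ in }\Omega,\qquad|h|\le M.
\end{equation}
The flux of $v$ is the distribution $\nu_v:=\Delta v+h\chi_\Omega$ on $\R^3$, which is supported in $\partial\Omega$. We abbreviate
\[
\nu:=\nu_w,\qquad m:=\nu+\chi_D\dee x,\qquad\Theta(x,t):=\int\frac{t}{(t+|y-x|)^2}\dee m(y).
\]

\begin{lemma}\label{lem:basic}
(i) The function $v$ is continuous on $\R^3$, $\nu_v$ is a measure, and
\[
|v|\le Mw\le CM\dist(\cdot,\R^3\setminus D),\qquad|\nu_v|\le M\nu,\qquad|\nu_v|\le\Delta|v|+2M.
\]
Moreover $\nu(\R^3)=|\Omega|$ and $Gm\le C$. In particular $m(B_t(x))\le Ct$.

(ii) For $0<s\le t$,
\begin{equation}\label{means}
-Ct^2\le w_t(x)-w_s(x)\le\log(t/s)\,\sup_{\tau\le t}\frac{\nu(B_\tau(x))}{\tau}.
\end{equation}

(iii) Let $\sigma$ be a probability measure on $B_{2t}(x)$ with bounded density and $G\sigma\le A/t$, where $A\geq1$. Then
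\begin{equation}\label{twomeans}
\Bigl|\int v\dee\sigma-v_t(x)\Bigr|\le CMA\,\Theta(x,t).
\end{equation}
\end{lemma}
\begin{proof}
(i) The complement of $\Omega$ has positive lower density at each boundary point, so $v$ is continuous by Wiener's criterion. The pointwise bounds follow from the maximum principle, comparing $w$ with the torsion function of a slab containing $D$. If $h\ge0$, testing with $\varphi\min(v/\varepsilon,1)$ for $\varphi\ge0$ and letting $\varepsilon\to0$ gives $\nu_v\ge0$. Applied to $Mw\pm v$, this shows $|\nu_v|\le M\nu$. The functions $v^\pm+M|x|^2/6$ satisfy the local sub-mean value property both in $\Omega$ and at points outside $\Omega$. Hence $\Delta v^\pm+M\ge0$, and $|\nu_v|\le|\Delta v|\le\Delta|v|+2M$. Finally $w$ has compact support, so that $\nu(\R^3)=|\Omega|$ and $G\nu=G\chi_\Omega-w\le C$.

(ii) The mean $\bar w(\tau)$ over $\partial B_\tau(x)$ has derivative $(\nu(B_\tau(x))-|\Omega\cap B_\tau(x)|)/(4\pi\tau^2)$, and $w_t(x)=3\int_0^1\lambda^2\bar w(\lambda t)\dee\lambda$.

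(iii) Let $\sigma'$ be normalised Lebesgue measure on $B_t(x)$. The left hand side equals $|\int G(\sigma-\sigma')\dee\Delta v|$, and $|\Delta v|\le Mm$. The integrand is bounded by $CA/t$. Since the masses agree, it is also bounded by $Ct/|y-x|^2$ for $|y-x|\ge4t$.
\end{proof}

The distortion enters only through the next lemma. It expresses that in $\R^3$ the capacity of a thin tube degenerates no faster than logarithmically.

\begin{lemma}\label{lem:tube}
There is $s_0\in(0,1)$, depending only on $\hat\Omega$, such that
\[
w_s(x)\le CL\,\Theta(x,s)\qquad\text{for all }x\in\partial\Omega,\ 0<s\le s_0/K.
\]
\end{lemma}
\begin{proof}
Write $x=\Phi(\hat x)$. By the uniform exterior cone condition there is a unit vector $e$ with $B_{s_0\tau}(\hat x+\tau e)\cap\hat\Omega=\emptyset$ for $0<\tau\le s_0$. For each $t\le s$ the curve $\tau\mapsto\Phi(\hat x+\tau e)$ meets $\partial B_t(x)$ at a parameter $\tau\in[t/K,s_0]$. The ball of radius $s_0t/K^2$ about this point does not meet $\Omega$.

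Let $n=\lceil K^2\rceil$ and $t_i=\frac s4(1+\frac in)$, $i=1,\dots,n$. We obtain $n$ balls of radius $s_0s/(4n)$ in $B_s(x)\setminus\Omega$, with centres on the spheres $\partial B_{t_i}(x)$. The average $\sigma$ of their normalised Lebesgue measures satisfies
\[
G\sigma(y)\le\frac Cn\sum_{i=1}^n\frac1{s/n+\bigl||y-x|-t_i\bigr|}\le\frac{C(1+\log n)}s\le\frac{CL}s.
\]
Since $\int w\dee\sigma=0$, the claim follows from \eqref{twomeans}.
\end{proof}

\subsection{Two forms of the shape derivative}
Let $\mathcal V$ be the set of Lipschitz fields $V\colon\R^3\to\R^3$ which vanish outside $D$ and satisfy $|DV|\le1$. The volume form of the shape derivative is
\begin{equation}\label{volume}
\J'(\Omega)(V)=\int_D\mathcal A_V\nabla u\cdot\nabla p-V\cdot(F\nabla p+g\nabla u)+\chi_\Omega\Div(j_0V)\dee x,
\end{equation}
where $\mathcal A_V:=DV+DV^t-\Div V\,I$. For the tracking integrand it agrees with the formula in \cite{DHH22} after an integration by parts. We set $\|\J'(\Omega)\|:=\sup_{V\in\mathcal V}\J'(\Omega)(V)$. For smoother data, a uniform expansion of the following kind underlies \cite[Lemma 3.1]{DHH26}.

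\begin{lemma}\label{lem:diff}
As $t\to0$, uniformly in $\Omega\in\mathcal S$ and $V\in\mathcal V$,
\[
\J(({\rm id}+tV)(\Omega))=\J(\Omega)+t\J'(\Omega)(V)+o(t).
\]
\end{lemma}
\begin{proof}
The states and adjoint states are supported in $\bar D$ and are potentials of measures with bounded total variation. They therefore lie in a compact subset of $W^{1,1}(\R^3)$. Let $T={\rm id}+tV$ with $|t|\le\frac12$. We have $\|\eta\circ T^{\pm1}-\eta\|_{L^q}\le C|t|\|\nabla\eta\|_{L^q}$ for $q=1,2$. By approximation with smooth functions it follows that
\begin{equation}\label{shift}
\|\eta\circ T^{\pm1}-\eta\mp t\nabla\eta\cdot V\|_{L^1}=o(t)
\end{equation}
uniformly for $V\in\mathcal V$ and $\eta$ in a compact subset of $W^{1,1}$.

Let $\tilde u$ be the state on $T(\Omega)$ and $\hat u=\tilde u\circ T$. Then $\int A\nabla\hat u\cdot\nabla\eta=\int F\,\eta\circ T^{-1}$ for $\eta\in H^1_0(\Omega)$, with $A=I-t\mathcal A_V+O(t^2)$. Hence $\|\hat u-u\|_{H^1}\le C|t|$, and
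\[
\tilde u-u=(\hat u-u)+(u\circ T^{-1}-u)+O(t^2)\quad\text{in }L^2.
\]
The adjoint equation gives
\[
\int g(\hat u-u)=\int\nabla p\cdot\nabla(\hat u-u)=t\int\mathcal A_V\nabla u\cdot\nabla p+\int F(p\circ T^{-1}-p)+O(t^2).
\]
We insert these relations into
\[
\J(T(\Omega))-\J(\Omega)=\int_Dg(\tilde u-u)+\int_\Omega(j_0\circ T\det DT-j_0)+O(t^2)
\]
and apply \eqref{shift} to $u$, $p$ and a Lipschitz extension of $j_0$.
\end{proof}

The second form is the classical first variation of the Newtonian energy. Set
\[
k_V(x,y):=\frac{(V(x)-V(y))\cdot(x-y)}{4\pi|x-y|^3},\qquad Q_V(\sigma,\tau):=\iint k_V(x,y)\dee\sigma(x)\dee\tau(y).
\]
Its advantage is that $k_V\ge0$ if $V$ is monotone.

\begin{lemma}\label{lem:pair}
Let $V\colon\R^3\to\R^3$ be Lipschitz, and let $\sigma,\tau$ be compactly supported signed measures such that $G|\sigma|$ and $G|\tau|$ are bounded. Then
\[
-\int_{\R^3}\mathcal A_V\nabla G\sigma\cdot\nabla G\tau\dee x=Q_V(\sigma,\tau).
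\]
\end{lemma}
\begin{proof}
For smooth densities, integration by parts turns the left hand side into $-\int V\cdot\nabla G\sigma\dee\tau-\int V\cdot\nabla G\tau\dee\sigma=Q_V(\sigma,\tau)$. The boundary terms on $\partial B_R$ are $O(1/R)$. In general we mollify $\sigma$ and $\tau$ with a radial kernel. The gradients of the potentials converge in $L^2$. The mollifications of $k_V$ converge off the diagonal, and are bounded by a multiple of $|x-y|^{-1}$ because this function is superharmonic. Dominated convergence applies.
\end{proof}

\subsection{Comparing the state and the adjoint state}
The leading term in \eqref{volume} is $-Q_V(\nu_u,\nu_p)$, and neither flux has a sign. We shall compare both with $\nu$. A boundary Harnack inequality with uniform constants is not available in $\mathcal S$, but the following substitute is.

\begin{lemma}\label{lem:det}
There is an absolute constant $\gamma\in(0,\frac12]$ such that every $v$ as in \eqref{generic} satisfies
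\[
|v(x)w(y)-v(y)w(x)|\le CM|x-y|^\gamma\qquad\text{for all }x,y\in\R^3.
\]
\end{lemma}
\begin{proof}
Let $M=1$ and $\Psi(x,y)=v(x)w(y)-v(y)w(x)$. This function is bounded and continuous on $\R^6$, vanishes outside $\Omega\times\Omega$, and has bounded Laplacian in $\Omega\times\Omega$. As in Lemma \ref{lem:basic}, $\Delta\Psi^+\ge-C$ on $\R^6$.

Let $\mathbb B_t\subset\R^6$ be the ball of radius $t$ about a fixed point $(x,x)$, and let $S(t)=\sup_{\mathbb B_t}\Psi^+$. By antisymmetry, $S(t)=\sup_{\mathbb B_t}|\Psi|$ and $\Psi^+$ vanishes on at least half of $\mathbb B_t$. A ball of radius $2t$ with centre in $\mathbb B_t$ contains $\mathbb B_t$ and lies in $\mathbb B_{3t}$. The mean value inequality on such balls gives
\[
S(t)\le(1-2^{-7})S(3t)+Ct^2,
\]
and iteration yields $S(t)\le Ct^\gamma$.
\end{proof}

\begin{lemma}\label{lem:flux}
For $v$ as in \eqref{generic}, $0<\ell\le1$ and every ball $B_R(x_0)$,
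\[
\bigl|w_\ell^2\,\nu_v-w_\ell v_\ell\,\nu\bigr|(B_R(x_0))\le CM\ell^\gamma\,\nu(B_{R+5\ell}(x_0)).
\]
\end{lemma}
\begin{proof}
Let $M=1$, fix $y$ and put $q=q^y:=w(y)v-v(y)w$ and $B=B_{4\ell}(y)$. Then $q$ solves \eqref{generic} with a bounded right hand side, and $|q|\le C\ell^\gamma$ in $B$ by Lemma \ref{lem:det}.

In $B$ we write $w=H+P_0-P$, where $H$ is harmonic and $P_0,P$ are the Green potentials in $B$ of $\chi_\Omega$ and $\nu$. We have $0\le P_0\le C\ell^2$, so that $H\le P$ on $\partial\Omega\cap B$. By the mean value property of $H$,
\[
w_\ell\le H+C\ell^2\le P+C\ell^2\qquad\text{on }\partial\Omega\cap B_\ell(y).
\]
Let $\varphi$ be a standard cut-off function between $B_\ell(y)$ and $B_{2\ell}(y)$. The bounds for the Green function of a ball give $\|P\|_{L^1(B)}+\ell\|\nabla P\|_{L^1(B)}\le C\ell^2\nu(B)$. Thus $\Delta(\varphi P)$ has total variation at most $C\nu(B)$. Both $\varphi P$ and $|q|$ are continuous $H^1$ functions with compact support. Using Lemma \ref{lem:basic}(i) and integrating by parts twice, we find
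\begin{align*}
\int_{B_\ell(y)}w_\ell\dee|\nu_q|&\le\int\varphi P\dee\Delta|q|+C\ell^2\nu(B)\\
&=\int|q|\dee\Delta(\varphi P)+C\ell^2\nu(B)\le C\ell^\gamma\nu(B_{4\ell}(y)).
\end{align*}
Since $w_\ell\nu_v-v_\ell\nu=|B_\ell|^{-1}\int\chi_{B_\ell(y)}\,\nu_{q^y}\dee y$, the result follows on integrating over $y\in B_{R+\ell}(x_0)$.
\end{proof}

\subsection{An expanding vector field}
We next construct a monotone Lipschitz field which is uniformly small but expands a given family of small balls at a definite rate. Small Lipschitz functions with large derivative on a small planar set appear in \cite{ACP05}. To obtain monotonicity we use a Monge--Amp\`ere equation, in the spirit of Serre's estimates for positive tensors \cite{Ser18}, together with Minty's change of variables \cite{Min62}.

\begin{lemma}\label{lem:MA}
Let $E$ be a compact subset of an open disc $U\subset\R^2$ with $|E|>0$. There is $\phi\in C^\infty(U)$ with
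\[
0\le D^2\phi\le I,\qquad|\nabla\phi|\le C|E|^{1/2},\qquad\Delta\phi=1\text{ on }E,
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
By scaling we take $U=B_1(0)$. We may assume that $\varepsilon=|E|^{1/2}$ is small, as otherwise $\phi=|x|^2/4$ will do. Choose $a\in C^\infty(\R^2)$ with $\varepsilon^2\le a\le1$, $a=1$ on $E$ and $\int(a-\varepsilon^2)\le2\varepsilon^2$. Consider
\[
\det D^2\psi=a(x+\nabla\psi)\ \text{ in }B_3,\qquad\psi=0\ \text{ on }\partial B_3.
\]
By \cite[Theorem 7.1]{CNS84}, a Monge--Amp\`ere equation on a ball, whose right hand side is a smooth positive function of $(x,\psi,\nabla\psi)$, has a smooth strictly convex solution provided it has a smooth convex subsolution with the given boundary values. Here $(|x|^2-9)/2$ is such a subsolution.

The map $Z={\rm id}+\nabla\psi$ is injective with $\det DZ\ge1$. Therefore
\[
\int_{B_3}\det D^2\psi=\int_{B_3}a\circ Z\le(9\pi+2)\varepsilon^2.
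\]
Aleksandrov's maximum principle gives $|\psi|\le C\varepsilon$, so that $|\nabla\psi|\le C\varepsilon\le1$ on $\bar B_2$ by convexity. Brouwer's theorem, applied to $x\mapsto y-\nabla\psi(x)$ for $y\in U$, shows that $U\subset Z(\bar B_2)$.

On $U$ the field $\nabla\psi\circ Z^{-1}$ has the symmetric Jacobian $A(I+A)^{-1}$, where $A=D^2\psi\circ Z^{-1}$. It is thus the gradient of a function $\phi$ with the first two properties. On $E$ the eigenvalues of $A$ are of the form $\lambda,\lambda^{-1}$, whence $\Delta\phi=\frac{\lambda}{1+\lambda}+\frac1{1+\lambda}=1$.
\end{proof}

\begin{proposition}\label{prop:field}
Let $B^i=B_{r_i}(x_i)$ be finitely many balls in $\R^3$ with $x_i\in B_r(x_0)$ and $r_i\le r$. There is a smooth field $W$ on $B_{3r}(x_0)$ with
\[
0\le DW=DW^t\le I,\qquad|W|\le C\Bigl(\sum_ir_i^2\Bigr)^{1/2},
\]
such that $Q_W(\sigma,\sigma)\ge c\,\sigma(B^i)^2/r_i$ for each $i$ and each measure $\sigma\ge0$ on $B^i$ with bounded potential.
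\end{proposition}
\begin{proof}
Let $\pi_l$ be the orthogonal projection along $e_l$, $l=1,2,3$. Lemma \ref{lem:MA}, applied to $\pi_l(\bigcup_i\bar B_{2r_i}(x_i))\subset\pi_l(B_{3r}(x_0))$, yields functions $\phi_l$. Put
\[
W=\tfrac13\sum_{l=1}^3\nabla(\phi_l\circ\pi_l).
\]
Only the lower bound needs a proof. On $B_{2r_i}(x_i)$ the matrix $DW$ has trace $1$, and $DWn\cdot n\le\frac13\sum_l(1-n_l^2)=\frac23$ for unit vectors $n$. Its two largest eigenvalues are therefore at least $\frac16$. The entries of $D^2\phi_l$ are bounded and harmonic on $\pi_l(B_{2r_i}(x_i))$, so that $|D^2W|\le C/r_i$ on $B_{3r_i/2}(x_i)$.

By a covering argument we thus find a ball $B'\subset B_{3r_i/2}(x_i)$ with $\sigma(B')\ge c\,\sigma(B^i)$, on which $DW$ differs from its value at the centre by at most $\frac1{12}$. Rotate the coordinates so that this value is $\diag(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1,\lambda_2\ge\frac16$. The map $\Lambda=(W_1,W_2,x_3)$ then satisfies
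\[
\tfrac1{12}|x-y|\le|\Lambda(x)-\Lambda(y)|\le2|x-y|\qquad\text{on }B'.
\]
From $0\le DW\le I$ we obtain $(W(x)-W(y))\cdot(x-y)\ge|W(x)-W(y)|^2$. Hence $k_W\geq0$, and with $\Pi(x)=(x_1,x_2,0)$,
\[
k_W(x,y)\ge12^{-3}\,k_\Pi(\Lambda(x),\Lambda(y))\qquad\text{on }B'\times B'.
\]
The image $\tau$ of $\sigma|_{B'}$ under $\Lambda$ has bounded potential. By Lemma \ref{lem:pair},
\[
12^3\,Q_W(\sigma,\sigma)\ge Q_\Pi(\tau,\tau)=2\int_{\R^3}|\partial_3G\tau|^2\dee x.
\]
Now $\tau$ is carried by a ball of radius $3r_i$. On the translate of this ball by $12r_ie_3$ we have $|\partial_3G\tau|\ge c\,\tau(\R^3)/r_i^2$, which completes the proof.
\end{proof}

\subsection{A descent direction which detects thin obstacles}
We fix $\Omega\in\mathcal S$, $x_0\in\R^3$ and $0<r\le1$, and abbreviate
\[
\delta:=\|\J'(\Omega)\|,\qquad\mathfrak m:=\nu(B_{2r}(x_0))+r^3,\qquad\vartheta^\ell:=u_\ell\,p_\ell\,w_\ell.
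\]
The direction used below thickens the complement of $\Omega$ where $up>0$ and thins it where $up<0$. In this way regions of either sign contribute to the descent.

\begin{proposition}\label{prop:weak}
There is $\kappa_*>0$, depending only on the data, with the following property. For $0<\kappa\le\kappa_*$ and $\alpha,\lambda\ge\kappa$, the set
\[
X(\kappa,\alpha,\lambda):=\bigl\{x\in B_r(x_0)\,\big|\,|\vartheta^{\kappa r}(x)|\ge\lambda,\ \nu(B_t(x))>\alpha t\text{ for some }t\le\kappa^4r\bigr\}
\]
satisfies
\[
\lambda^2\alpha\,\nu(X(\kappa,\alpha,\lambda))\le C(\delta+\kappa^\gamma\mathfrak m).
\]
\end{proposition}
\begin{proof}
Write $X$ for the set, which we may assume to be non-empty, and let $\ell=\kappa r$ and $B=B_{2r}(x_0)$. Besicovitch's covering theorem provides finitely many disjoint balls $B^i$ with centres in $X$ and radii $r_i\le\kappa^4r$ such that
\[
\nu(B^i)>\alpha r_i,\qquad\nu(X)\le C\sum_i\nu(B^i).
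\]
Then $\sum r_i^2\le\kappa^4r\,\nu(B)/\alpha\le C\kappa^3r^2$. The field $W$ of Proposition \ref{prop:field} thus satisfies
\[
|W|\le b:=C\kappa^{3/2}r,\qquad b/\ell\le C\kappa^\gamma.
\]
We extend $W|_{\bar B}$ to $\R^3$ by composition with the nearest point projection onto $\bar B$.

Let $\xi$ be the product of $\min(1,\dist(\cdot,\R^3\setminus D)/\ell)$ and a standard cut-off function between $B_{5r/4}(x_0)$ and $B_{3r/2}(x_0)$. For small $\kappa_*$ we have $|\vartheta^\ell|\ge\lambda-C\kappa^3\ge\lambda/2$ on each $B^i$, while $|\vartheta^\ell|\le C\ell^3<\lambda/2$ within distance $\ell$ of $\R^3\setminus D$. Hence $\xi=1$ on each $B^i$. Define
\begin{gather*}
a_1=\xi u_\ell w_\ell^2,\qquad a_2=\xi p_\ell w_\ell^2,\qquad V=a_1a_2W,\\
d_1=\xi u_\ell^2w_\ell,\qquad d_2=\xi p_\ell^2w_\ell.
\end{gather*}
The four scalar functions are bounded by $C$ and have Lipschitz constant at most $C/\ell$. The field $V$ vanishes outside $D\cap B$ and $|DV|\le C$, so that $|\J'(\Omega)(V)|\le C\delta$. We write $\approx$ for equality up to an error $C\kappa^\gamma\mathfrak m$ and claim that
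\begin{equation}\label{chain}
\begin{split}
-\J'(\Omega)(V)&\approx Q_V(\nu_u,\nu_p)\approx Q_W(a_1\nu_u,a_2\nu_p)\approx Q_W(d_1\nu,d_2\nu)\\
&\approx\iint_{B\times B}(\xi\vartheta^\ell)^2(x)\,k_W(x,y)\dee\nu(x)\dee\nu(y).
\end{split}
\end{equation}

For the first relation, Lemma \ref{lem:pair} identifies the first term in \eqref{volume} with $-Q_V(\Delta u,\Delta p)$. The contributions of $F\chi_\Omega$ and $g\chi_\Omega$ to this expression, as well as the second term in \eqref{volume}, are bounded by
\[
C\int\!\!\int_D\frac{|V(x)|+|V(y)|}{|x-y|^2}\dee x\dee m(y)\le Cb\,(r^2+m(B))\le C\frac b\ell\,\mathfrak m.
\]
Here we used $\int_B|x-y|^{-2}\dee x\le Cr^2/|y-x_0|$ and $Gm\le C$. Since $\Div W\ge0$ in $B$, the divergence theorem bounds the last term in \eqref{volume} by $C\int_B(\Div W+b/\ell)\le C(b/\ell)r^3$.

For the second relation we note that
\begin{multline*}
V(x)-V(y)-a_1(x)a_2(y)(W(x)-W(y))\\
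=a_1(x)(a_2(x)-a_2(y))W(x)+a_2(y)(a_1(x)-a_1(y))W(y).
\end{multline*}
The two kernels therefore differ by at most $C(b/\ell)(\chi_B(x)+\chi_B(y))/|x-y|$, whose integral with respect to $\nu\otimes\nu$ is at most $C(b/\ell)\nu(B)$.

By Lemma \ref{lem:flux}, the measures $a_1\nu_u-d_1\nu$ and $a_2\nu_p-d_2\nu$ have total variation at most $C\ell^\gamma\nu(B)$. Together with $|k_W|\le|x-y|^{-1}$ and $G\nu\le C$ this gives the third relation. The fourth follows from $d_1d_2=(\xi\vartheta^\ell)^2$ and $|d_2(x)-d_2(y)|\,|k_W(x,y)|\le C(b/\ell)|x-y|^{-1}$.

The last integrand in \eqref{chain} is non-negative. Keeping only the sets $B^i\times B^i$ and using Proposition \ref{prop:field}, we arrive at
\[
C(\delta+\kappa^\gamma\mathfrak m)\ge\lambda^2\sum_i\frac{\nu(B^i)^2}{r_i}\ge\lambda^2\alpha\sum_i\nu(B^i)\ge c\lambda^2\alpha\,\nu(X).\qedhere
\]
\end{proof}

We can now prove the main estimate. At a boundary point the means of $w$ have to decrease to zero. Outside the sets $X$ they decrease too slowly to do so within the range of scales allowed by Lemma \ref{lem:tube}.

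\begin{theorem}\label{thm:estimate}
Assume (A) and let $\beta=\gamma/32$. For all $\Omega\in\mathcal S$, $x_0\in\R^3$ and $0<\rho\le r\le1$,
\[
\int_{B_r(x_0)}|u_\rho\,p_\rho|\dee\nu\le C\Bigl(\frac\rho r\Bigr)^\beta\bigl(\nu(B_{2r}(x_0))+r^3\bigr)+C\,\frac r\rho\,L(\Omega)\,\|\J'(\Omega)\|.
\]
\end{theorem}
\begin{proof}
We may assume that $\rho/r$ is smaller than a constant depending only on the data, since otherwise the estimate is trivial. For $i\ge0$ set
\[
\kappa_i=2^{-i}(\rho/r)^{1/4},\qquad\ell_i=\kappa_ir,\qquad\rho_i=\kappa_i^4r=16^{-i}\rho,\qquad\alpha_i=\kappa_i^{\gamma/2}.
\]
Let $\alpha=\alpha_0$, $\eta=\alpha^{1/4}=(\rho/r)^\beta$ and $\lambda=c_0\eta^{3/2}$, with $c_0$ fixed below. Let $N$ be the first index with $\alpha_N\le\alpha/L$, so that $\alpha_N\ge\alpha/(2L)$. Put $X=\bigcup_{i=0}^NX(\kappa_i,\alpha_i,\lambda)$. By Proposition \ref{prop:weak},
\[
\nu(X)\le\frac C{\eta^3}\sum_{i=0}^N\Bigl(\frac\delta{\alpha_i}+\alpha_i\mathfrak m\Bigr)\le C\bigl(\alpha^{-7/4}L\delta+\eta\,\mathfrak m\bigr).
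\]
As $\alpha^{-7/4}\le r/\rho$, it suffices to show that $|u_\rho p_\rho|<\eta$ on $(\partial\Omega\cap B_r(x_0))\setminus X$.

Suppose that this fails at a point $x$, at which all means will now be evaluated. Since $|u|,|p|\le Cw\le C$, we have
\begin{equation}\label{lower}
|u_\rho|,\,|p_\rho|\ge c\eta,\qquad w_\rho\ge c\eta^{1/2}=c\alpha^{1/8}.
\end{equation}
We claim that for $n=0,\dots,N$,
\begin{equation}\label{induct}
w_{\rho_n}\ge w_\rho-\log16\sum_{i<n}\alpha_i,\qquad\nu(B_t(x))\le\alpha_nt\quad\text{for all }t\le\rho_n.
\end{equation}
The first inequality is trivial for $n=0$. For $n>0$ it follows from \eqref{means} and the claim for $n-1$. It remains to deduce the second inequality from the first. By \eqref{means} and \eqref{lower},
\[
w_{\ell_n}\ge w_{\rho_n}-C\ell_n^2\ge w_\rho-C\alpha\ge\tfrac12w_\rho.
\]
Averaging Lemma \ref{lem:det} over $B_{\ell_n}(x)\times B_\rho(x)$ gives $|u_{\ell_n}w_\rho-u_\rho w_{\ell_n}|\le C\ell_0^\gamma\le C\alpha^2$. Hence
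\[
|u_{\ell_n}|\ge\tfrac12|u_\rho|-C\alpha^{15/8}\ge\tfrac14|u_\rho|,
\]
and likewise for $p$. Thus $|\vartheta^{\ell_n}(x)|\ge\eta w_\rho/32\ge\lambda$ if $c_0$ is chosen according to \eqref{lower}. Since $x\notin X(\kappa_n,\alpha_n,\lambda)$, the second inequality in \eqref{induct} follows.

Now let $s=s_0\alpha\rho_N/K$. On the one hand, \eqref{means} and \eqref{induct} yield
\[
w_s\ge w_\rho-C\alpha-\alpha_N\log\frac K{s_0\alpha}\ge c\alpha^{1/8}-C\alpha\log\frac1\alpha.
\]
On the other hand, $m(B_t(x))\le C\alpha_Nt$ for $t\le\rho_N$, because $\rho_N^2\le\alpha_N$. Summing over dyadic annuli in $B_{\rho_N}(x)$ and using $Gm\le C$ outside this ball, we obtain $\Theta(x,s)\le C(\alpha_N+s/\rho_N)$. As $L\le K$, Lemma \ref{lem:tube} gives $w_s\le C\alpha$. For small $\alpha$ the two bounds contradict each other.
\end{proof}

\section{Convergence of the steepest descent method}

\subsection{Relaxed limits}
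Every sequence $(\Omega^k)\subset\mathcal S$ has a subsequence along which
\[
(w^k,u^k,p^k)\rightharpoonup(w,u,p)\ \text{ in }H^1_0(D)^3,\qquad\chi_{\Omega^k}\overset*\rightharpoonup\chi\ \text{ in }L^\infty(D).
\]
We call $(w,u,p,\chi)$ a \emph{relaxed limit}. The first three components converge strongly in $L^2$ and $W^{1,1}$, and their means over balls of a fixed radius converge uniformly. We have $\chi=1$ a.e.\ on $\{w>0\}$ and $\J(\Omega^k)\to\int_D\chi\,j(x,u)\dee x$. With $g=j_s(\cdot,u)$, the fluxes converge weakly-$*$ to
\[
\nu=\Delta w+\chi,\qquad\nu_u=\Delta u+F\chi,\qquad\nu_p=\Delta p+g\chi,
\]
and $|\nu_u|,|\nu_p|\le C\nu$. Defining $m$ and $\Theta$ as before, we still have $Gm\le C$ and \eqref{twomeans}. For $v\in\{w,u,p\}$ we always use the representative $v(x)=-G(\Delta v)(x)=\lim_{t\to0}v_t(x)$, which is defined at every point.

Letting first $k\to\infty$ and then $\ell\to0$ in Lemma \ref{lem:flux} gives $w^2\nu_v=wv\,\nu$. With the measure $\mu:=\nu/w$ on $\{w>0\}$, this means that
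\begin{equation}\label{relaxed}
-\Delta u+\mu u=F,\qquad-\Delta p+\mu p=g\qquad\text{as measures on }\{w>0\}.
\end{equation}
Thus $\mu$ is the strange term, that is, the restriction to $\{w>0\}$ of the capacitary measure which describes the $\gamma$-limit of the domains, see \cite{DG94}.

\subsection{The Cerami condition}

\begin{theorem}\label{thm:cerami}
Assume (A). Let $(\Omega^k)\subset\mathcal S$ converge to the relaxed limit $(w,u,p,\chi)$ and suppose that
\begin{equation}\label{cerami}
\bigl(1+\log K(\Omega^k)\bigr)\,\|\J'(\Omega^k)\|\to0.
\end{equation}
Then the following assertions hold.
\begin{itemize}
\item[(i)] The set $O=\{up\ne0\}$ is open and $\mu(O)=0$. In particular \eqref{compl} holds, and $-\Delta u=F$, $-\Delta p=j_s(\cdot,u)$ in $O$.
\item[(ii)] $\nabla u^k\otimes\nabla p^k\to\nabla u\otimes\nabla p$ strongly in $L^1(D)$.
\item[(iii)] The limit is stationary: for all $V\in\mathcal V$,
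\[
\int_D\mathcal A_V\nabla u\cdot\nabla p-V\cdot(F\nabla p+g\nabla u)+\chi\Div(j_0V)\dee x=0.
\]
\item[(iv)] $j_0\chi_{\Omega^k}\to j_0\chi$ in $L^2(D)$. In particular $\chi\in\{0,1\}$ a.e.\ on $\{j_0\ne0\}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Passing to the limit in Theorem \ref{thm:estimate} gives
\begin{equation}\label{limitest}
\int_{B_t(x)}|u_{\kappa t}\,p_{\kappa t}|\dee\nu\le C_1\kappa^\beta\bigl(\nu(B_{3t}(x))+t^3\bigr)
\end{equation}
for all $x\in\R^3$ and $\kappa,t\in(0,1]$. Letting $\kappa\to0$ we obtain $\nu(O)=0$ by dominated convergence.

To prove that $O$ is open, let $|up|(x_0)=2\eta>0$ and fix $\kappa$ with $C_1\kappa^\beta\le\eta/9$. Put $\theta(x,t)=\nu(B_t(x))/t+t^2$. By \eqref{limitest},
\begin{equation}\label{decay}
|u_{\kappa t}\,p_{\kappa t}|\ge\eta\ \text{ on }B_t(x)\quad\Longrightarrow\quad\theta(x,t)\le\tfrac13\,\theta(x,3t).
\end{equation}
Since $Gm(x_0)<\infty$, we have $\Theta(x_0,t)\to0$ as $t\to0$. Given a small $\varepsilon>0$, choose $t_0$ such that $t_0^2$, $\Theta(x_0,t_0)$ and $|v_{t_0}(x_0)-v(x_0)|$ for $v\in\{u,p\}$ are all at most $\varepsilon$. Let $x\in B_{t_0}(x_0)$ and $t_i=3^{-i}t_0$. Then $\Theta(x,t_0)\le4\varepsilon$ and $\theta(x,t_0)\le17\varepsilon$.

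Assume that $\theta(x,t_i)\le17\varepsilon3^{-i}$ for $i\le n$. Splitting into annuli, we find for $i\le n+1$ that
\[
\Theta(x,t_i)\le Ct_i\Bigl(\frac{\Theta(x,t_0)}{t_0}+\sum_{l\le\min(i,n)}\frac{\theta(x,t_l)}{t_l}\Bigr)\le C\varepsilon(i+1)3^{-i}.
\]
These bounds are summable. Applying \eqref{twomeans} to the successive balls $B_{t_0}(x_0)$, $B_{t_0}(x),\dots,B_{t_{n+1}}(x)$ and $B_{\kappa t_{n+1}}(y)$ yields
\begin{equation}\label{close}
|v_{\kappa t_{n+1}}(y)-v(x_0)|\le C\varepsilon/\kappa\qquad\text{for }y\in B_{t_{n+1}}(x),\ v\in\{u,p\}.
\end{equation}
If $\varepsilon$ is small, independently of $n$, then $|u_{\kappa t_{n+1}}p_{\kappa t_{n+1}}|\geq\eta$ on $B_{t_{n+1}}(x)$, and \eqref{decay} continues the induction. Taking $y=x$ and $n\to\infty$ shows that $|up|\ge\eta$ on $B_{t_0}(x_0)$.

(ii) Let $\varphi\in C_c^\infty(\R^3)$. Testing the state equation with $\varphi u^k$, we obtain
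\[
\lim_{k\to\infty}\int\varphi|\nabla u^k|^2=\int\varphi Fu-\int u\nabla u\cdot\nabla\varphi=\int\varphi|\nabla u|^2+\int\varphi u\dee\nu_u.
\]
The last identity follows on testing the definition of $\nu_u$ with $\varphi u_t$ and letting $t\to0$. Hence $|\nabla(u^k-u)|^2\overset*\rightharpoonup u\nu_u$, and similarly $|\nabla(p^k-p)|^2\overset*\rightharpoonup p\nu_p$. By (i) these two non-negative measures are mutually singular. For continuous $0\le\varphi\le1$ the Cauchy--Schwarz inequality gives
\begin{multline*}
\limsup_{k\to\infty}\int|\nabla(u^k-u)||\nabla(p^k-p)|\\
\le C\Bigl(\int\varphi u\dee\nu_u\Bigr)^{1/2}+C\Bigl(\int(1-\varphi)p\dee\nu_p\Bigr)^{1/2},
\end{multline*}
and the right hand side can be made arbitrarily small. The products $|\nabla(u^k-u)||\nabla p|$ and $|\nabla u||\nabla(p^k-p)|$ tend to zero in $L^1$, as the differences are bounded in $L^2$ and tend to zero in $L^1$.

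(iii) This follows from (ii) and \eqref{volume}.

(iv) The argument is of the same kind as Allard's strong constancy lemma \cite{All86}. Let $f^k=j_0(\chi_{\Omega^k}-\chi)$, which is bounded and converges weakly to zero. We subtract (iii) from \eqref{volume}. By (ii), \eqref{cerami} and the compactness of $\mathcal V$ in $C(\bar D;\R^3)$,
\[
\sup_{V\in\mathcal V}\int_Df^k\Div V\dee x\to0.
\]
There is a bounded sequence $Y^k\in H^1_0(D;\R^3)$ with $\Div Y^k=f^k-|D|^{-1}\int_Df^k$, see \cite[Theorem III.3.1]{Gal11}. For $\lambda>0$, Lipschitz truncation \cite{DMS08} provides $V^k\in C\lambda\mathcal V$ with $|\{V^k\ne Y^k\}|\le C\lambda^{-2}$. Then $\|D(V^k-Y^k)\|_{L^1}\le C/\lambda$, so that $\limsup_k\int|f^k|^2\le C/\lambda$. Now let $\lambda\to\infty$.
\end{proof}

\subsection{The Armijo iteration}
We use the method in the form of \cite[Algorithm 2.1]{DHH26}. Fix $c_A\in(0,1)$ and $\Omega^0\in\mathcal S$. For $k=0,1,\dots$:
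\begin{enumerate}
\item Set $\delta_k=\|\J'(\Omega^k)\|$. If $\delta_k=0$, stop, as $\Omega^k$ is stationary.
\item Choose any $V^k\in\mathcal V$ with $\J'(\Omega^k)(V^k)=-\delta_k$.
\item Set $\Omega^{k+1}=({\rm id}+t_kV^k)(\Omega^k)$, where $t_k\in\{\frac12,\frac14,\dots\}$ is the largest step size for which $\J(\Omega^{k+1})\le\J(\Omega^k)-c_At_k\delta_k$.
\end{enumerate}
The direction exists by weak-$*$ compactness, and the step size by Lemma \ref{lem:diff}. Let $T_k=\sum_{i<k}t_i$. Since $(1-t)^{-1}\le e^{2t}$ for $0\le t\le\frac12$, we have
\begin{equation}\label{growth}
L(\Omega^k)\le L(\Omega^0)+2T_k.
\end{equation}

\begin{theorem}\label{thm:descent}
Assume (A) and suppose that the iteration does not stop. There is an infinite set $\mathcal N\subset\mathbb N_0$ such that
\[
\lim_{n\to\infty}\frac1{T_n}\sum_{k<n,\ k\notin\mathcal N}t_k=0\qquad\text{and}\qquad\lim_{\mathcal N\ni k\to\infty}(1+T_k)\delta_k=0.
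\]
Every subsequence of $(\Omega^k)_{k\in\mathcal N}$ has a further subsequence with a relaxed limit, and assertions (i)--(iv) of Theorem \ref{thm:cerami} hold for all such limits.
\end{theorem}
\begin{proof}
As $\J$ is bounded, $\sum t_k\delta_k<\infty$. By Lemma \ref{lem:diff}, for each $\varepsilon>0$ the step sizes $t_k$ with $\delta_k\ge\varepsilon$ are bounded away from zero. Hence $\delta_k\to0$. If $(T_k)$ is bounded, we take $\mathcal N=\mathbb N_0$.

Otherwise let $e_k=(1+T_k)\delta_k$. By Kronecker's lemma the numbers
\[
a_n:=\sup_{l\ge\max(n,1)}\frac1{T_l}\sum_{k<l}t_ke_k
\]
decrease to zero. For $\mathcal N=\{k\,|\,e_k\le\sqrt{a_k}\}$ we obtain
\[
\sum_{k<n,\ k\notin\mathcal N}t_k\le a_n^{-1/2}\sum_{k<n}t_ke_k\le\sqrt{a_n}\,T_n.
\]
In both cases \eqref{growth} shows that \eqref{cerami} holds along $\mathcal N$.
\end{proof}

The quantity $(1+T_k)\delta_k$ is known during the iteration. By Theorem \ref{thm:estimate} it can serve as a stopping criterion which also controls the averaged defect in \eqref{compl}.

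\begin{corollary}\label{cor}
Let $(w,u,p,\chi)$ be a limit as in Theorem \ref{thm:cerami} or \ref{thm:descent}.

(i) Let $j=\frac12(s-z)^2$ with $z$ Lipschitz, and let $F\ne0$ a.e. Then the density $\mu^a$ of the absolutely continuous part of $\mu$ vanishes a.e.\ on $\{u\ne z\}$. If $\Delta z$ is a measure, then a.e.\ on $\{\mu^a>0\}$ we have $z\neq0$ and
\[
\mu^a=\frac{F+(\Delta z)^a}{z}.
\]
In particular $\mu^a=0$ whenever $z\,(F+(\Delta z)^a)\le0$ a.e., for instance if $-\Delta z=F$.

(ii) Let $j=j_0\pm Fs$, with $F\in L^\infty(D)$ of arbitrary sign. Then $O=\{u\ne0\}$ is open, $u$ is the solution of $-\Delta u=F$ in $H^1_0(O)$, and $u^k\to u$ strongly in $H^1_0(D)$.
\end{corollary}
\begin{proof}
(i) If $v\in L^1_{\rm loc}$ and $\Delta v$ is a measure, then $(\Delta v)^a=0$ a.e.\ on $\{v=0\}$, see \cite[Theorem 1.1]{APR20}. Taking $v=u$, we infer from \eqref{relaxed} and $F\ne0$ that $u\ne0$ a.e.\ on $\{w>0\}$. By \eqref{compl}, $p=0$ a.e.\ on $\{\mu^a>0\}$. Taking $v=p$ we get $u-z=g=0$ a.e.\ on this set, and $v=u-z$ gives the formula.

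(ii) Here $p=\pm u$. The representative of $u$ is quasi-continuous and vanishes outside the open set $O$, so that $u\in H^1_0(O)$. The defect measure $u\nu_u$ in the proof of Theorem \ref{thm:cerami}(ii) vanishes because $\nu(O)=0$.
\end{proof}

\section{Examples}
Both examples use a variant of the wires in \cite{CM97}. Let $D=(-3,3)^3$, $\hat\Omega=(-2,2)^3$ and $\Sigma=(-\frac12,\frac12)^2$, and write $x=(x',x_3)$. Choose a non-zero function $\psi=\psi_1(x')\psi_2(x_3)$ in $C_c^\infty((-1,1)^3)$ with $\psi_1=1$ near $\bar\Sigma$, and set
\[
F=-\Delta\psi+2\pi\chi_\Sigma(x')\psi.
\]
The function $h(y)=\log|y|-\int_\Sigma\log|y-y'|\dee y'$ on $\R^2$ is even. The complex moments of $\Sigma$ of orders $1,2,3$ vanish, so that $h=O(|y|^{-4})$ and $\nabla h=O(|y|^{-5})$ at infinity. For large $n$ and $\varepsilon=1/n$ we divide $\Sigma$ into $n^2$ equal squares with centres $y_i$ and put
\[
\zeta(x')=1+\varepsilon^2\sum_ih\Bigl(\frac{x'-y_i}\varepsilon\Bigr).
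\]
Then $-\Delta\zeta=2\pi\chi_\Sigma$ away from the $y_i$. Moreover $\|\zeta-1\|_{L^2((-3,3)^2)}\le C\varepsilon^2$, and $|\nabla\zeta|\le C\varepsilon^4$ on the support of $\nabla\psi_1$. For $|x'-y_i|\le\varepsilon/4$ we have
\[
\zeta=\varepsilon^2\log\frac{|x'-y_i|}\varepsilon+\zeta^i,\qquad\zeta^i=1+O(\varepsilon^2),\quad\nabla\zeta^i=O(\varepsilon),
\]
with $\zeta^i$ smooth, while $\zeta>0$ outside these discs. Thus $\{\zeta\le0\}$ consists of smooth sets $\omega_i$, star-shaped about $y_i$, whose radial functions are comparable to $\varrho=\varepsilon e^{-1/\varepsilon^2}$ and have derivative $o(\varrho)$. Define
\[
\Omega^\varepsilon=\hat\Omega\setminus\bigcup_i\omega_i\times[-2,\tfrac32].
\]

A circular dent of this kind is produced by conjugating one fixed bi-Lipschitz map, equal to the identity outside a cylinder, with $\diag(\varrho,\varrho,1)$. A horizontal radial map with bounded distortion, cut off in $2\le|x_3|\le\frac52$, turns its cross-section into $\omega_i$. The maps for different $i$ have disjoint supports. Hence $\Omega^\varepsilon\in\mathcal S$ with $K\le C/\varrho$.

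The function $\tilde u=\psi\zeta^+$ belongs to $H^1_0(\Omega^\varepsilon)$, and in $\Omega^\varepsilon$ the difference $-\Delta\tilde u-F=(1-\zeta)\Delta\psi-2\nabla\psi\cdot\nabla\zeta$ is $O(\varepsilon^2)$ in $L^2$. Altogether,
\begin{equation}\label{wires}
L(\Omega^\varepsilon)\le C\varepsilon^{-2},\qquad\|u^\varepsilon-\tilde u\|_{H^1}+\|u^\varepsilon-\psi\|_{L^2}\le C\varepsilon^2.
\end{equation}
By \eqref{relaxed}, every relaxed limit with $u=\psi$ has $\mu=2\pi\dee x$ on $(\Sigma\times\R)\cap\{\psi\ne0\}$.

\subsection{An example with $L\|\J'\|$ bounded}

\begin{proposition}
Let $j=-Fs$. Then $\|\J'(\Omega^\varepsilon)\|\to0$ and $L(\Omega^\varepsilon)\|\J'(\Omega^\varepsilon)\|\le C$, but \eqref{compl} fails for every relaxed limit as $\varepsilon\to0$.
\end{proposition}
\begin{proof}
In the limit $p=-u=-\psi$, so that \eqref{compl} fails. By \eqref{wires} it remains to prove $\|\J'(\Omega^\varepsilon)\|\le C\varepsilon^2$. Put $S(v)=|\nabla v|^2I-2\nabla v\otimes\nabla v$, for which $\Div S(v)=-2\Delta v\nabla v$. For $V\in\mathcal V$ we obtain from \eqref{volume} and \eqref{wires}
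\begin{align*}
\J'(\Omega^\varepsilon)(V)&=\int_{\Omega^\varepsilon}\Div(S(\tilde u)V)\dee x+O(\varepsilon^2)\\
&=\sum_i\int_\R\psi_2^2\int_{\partial\omega_i}|\nabla\zeta|^2\,V\cdot\mathbf n\dee s\dee x_3+O(\varepsilon^2),
\end{align*}
where $\mathbf n$ is the outer normal of $\omega_i$. Since $|\nabla\zeta|\le C\varepsilon^2/\varrho$ on $\partial\omega_i$, replacing $V(x)$ by $V(y_i,x_3)$ changes each of the $\varepsilon^{-2}$ summands by $O(\varepsilon^4)$.

On $\partial\omega_i$ we have $|\nabla\zeta|^2\mathbf n=-S(\zeta)\mathbf n$. We integrate $\Div S(\zeta)=4\pi\nabla\zeta$ over $\omega_i$ with a small disc about $y_i$ removed, and let the disc shrink. This gives
\[
\Bigl|\int_{\partial\omega_i}|\nabla\zeta|^2\mathbf n\dee s\Bigr|\le C\varepsilon^2\bigl(|\nabla\zeta^i(y_i)|+\varrho\bigr).
\]
Finally $\nabla\zeta^i(y_i)=\varepsilon\sum_{l\ne i}\nabla h((y_i-y_l)/\varepsilon)$. As $\nabla h$ is odd, the terms with $|y_l-y_i|<\dist(y_i,\partial\Sigma)$ cancel. Hence $|\nabla\zeta^i(y_i)|\le C\varepsilon^4\dist(y_i,\partial\Sigma)^{-3}$ and $\sum_i|\nabla\zeta^i(y_i)|\le C$, which proves the claim.
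\end{proof}

\subsection{An example with $p=0$}

\begin{proposition}
Let $j=\frac12(s-\psi)^2-\frac12\psi^2$. There is a sequence in $\mathcal S$ which satisfies \eqref{cerami} and has a relaxed limit with $\mu\ne0$.
\end{proposition}
\begin{proof}
Up to a constant, $\J(\Omega)=\frac12\|u-\psi\|_{L^2(D)}^2$. We start the iteration at $\Omega^\varepsilon$. By \eqref{wires}, all iterates satisfy $\|u^k-\psi\|_{L^2}\le C\varepsilon^2$, and $\sum t_k\delta_k\le C\varepsilon^4$. If some $T_k$ exceeds $1$, there is consequently an index with $T_k\le1$ and $\delta_k\le C\varepsilon^4$. The same is true otherwise, because then the iteration stops or $\delta_k\to0$. By \eqref{growth} this iterate has $L\|\J'\|\le C\varepsilon^2$. As $\varepsilon\to0$, the states of the selected iterates converge to $\psi$.
\end{proof}

\section{Conclusion}
For three-dimensional Poisson--Dirichlet problems with bounded data of arbitrary sign, we have shown that $W^{1,\infty}$ steepest descent confines homogenisation to the set $\{up=0\}$, along iterates which make up asymptotically all of the step length. The reason is a balance of rates. After a total step length $T$ the logarithm of the distortion is $O(T)$, so that misplaced wires provide a slope of order at least $1/T$, and this is not integrable.

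Several questions remain open. We make no claim about the iterates outside $\mathcal N$, and we have not shown that $\chi$ is the characteristic function of $\{w>0\}$. The second example uses different starting domains, so it does not decide whether a single run can create a strange term on $\{up=0\}$. Our test directions are not radial, and the star-shaped variant of the method in \cite{DHH22} is therefore not covered. Finally, the logarithm in Lemma \ref{lem:tube} is particular to three dimensions.

\end{document}
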